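# Subproblem Complexity of Generalized Augmented Lagrangians with Subadditive Supports for Convex Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Zhou and Tang generalized augmented Lagrange multipliers by replacing the linear support of the augmented perturbation function with a subadditive one. We determine how much this can reduce the number of exactly solved subproblems for convex programs, under a fixed quadratic penalty and a known bound on some multiplier. With convex supports, the optimal worst-case dual gap after $k$ subproblems is of order $k^{-2}$, as with linear supports. This holds even for randomized methods, given at least $8k$ constraints. With subadditive supports satisfying $\phi(u)+\phi(-u)\le 2S\|u\|$ for any fixed $S>0$, the optimal gap of deterministic methods is $(\Theta(\ln k/k))^k$, given at least $2k+1$ constraints. The latter lower bound rests on Bang's plank theorem.

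**Keywords:** generalized augmented Lagrange multipliers; subadditive supports; lower complexity bounds; plank theorem

**MSC:** 90C25; 90C46; 90C60

## 1. Introduction

We consider the constrained optimization problem

$$(P)\qquad \min_{x\in\Omega} f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,$$

where $\Omega\subset\mathbb R^n$ is closed, and $f$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^l$ are continuous. Put $d:=m+l$ and $u:=(y,z)\in\mathbb R^d$. The perturbation function and its augmented version are

$$v(u):=\inf\{f(x)\mid x\in\Omega,\ g(x)+y\le0,\ h(x)+z=0\},\qquad v_r:=v+r\sigma,$$

where $r>0$ and the augmenting function $\sigma\ge0$ vanishes at the origin.

An augmented Lagrange multiplier is a vector $\lambda$ with $v_r\ge v_r(0)+\langle\lambda,\cdot\rangle$. Conditions for its existence can be found in [2–4]. Wang, Zhou and Tang [1] replaced the linear term by a nonlinear term $\phi_1(\lambda,y)+\phi_2(\mu,z)$. The following definition keeps their axioms $(A_1)$ and $(A_2)$ and omits the parametrization.

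**Definition 1.** A *support* is a continuous function $\phi:\mathbb R^d\to\mathbb R$ with $\phi(0)=0$. It is *subadditive* if $\phi(u+w)\le\phi(u)+\phi(w)$ for all $u,w$. For $S>0$, the class $\Phi_S$ consists of the subadditive supports with

$$\phi(u)+\phi(-u)\le 2S\|u\|,\qquad\forall u\in\mathbb R^d.$$

The number $S$ bounds the nonlinearity of $\phi$, and $S=0$ would leave only linear functions. The generalized augmented Lagrangian is

$$L(x,\phi):=\inf\{f(x)-\phi(u)+r\sigma(u)\mid g(x)+y\le0,\ h(x)+z=0\},$$

and the *dual gap* of $\phi$ is

$$G(\phi):=v(0)-\inf_{x\in\Omega}L(x,\phi)=v(0)-\inf_u\{v_r(u)-\phi(u)\}\ge0 .$$

Generalized augmented Lagrange multipliers correspond to $G(\phi)=0$. We write $G(\lambda)$ when $\phi=\langle\lambda,\cdot\rangle$.

Every subadditive support lies above a linear one (Lemma 1), so a generalized multiplier exists only if a classical one does. It remains possible that nonlinear supports help to *find* a multiplier. This is the question studied here.

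For convex problems with $\sigma=\frac12\|\cdot\|^2$, a subproblem with a linear support evaluates the gradient of the smooth convex function $G$, or equivalently a dual proximal step [5]. The optimal rate in high dimension is then $k^{-2}$ [6–8]. Lower bounds are also known for proximal oracles [9], higher derivatives [10] and ball oracles [11]. Randomized lower bounds in dimension linear in $k$ were obtained for $\ell_1$ domains in [12]. These oracles are all queried at a point, and their bounds do not cover nonlinear supports. For example, the single support $\max_{\lambda\in C}\langle\lambda,\cdot\rangle$ globally *maximizes* $G$ over a compact set $C$.

Suppose that $(P)$ is convex and has a multiplier of norm at most $R$, that $\sigma=\frac12\|\cdot\|^2$, and that subproblems are solved globally and exactly. We obtain the following optimal worst-case gaps after $k\ge3$ subproblems, with absolute constants in $\Theta$.

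| Supports | Methods | Constraints | Optimal gap |
|---|---|---|---|
| convex | deterministic or randomized | $d\ge 8k$ | $\Theta\big(R^2/(rk^2)\big)$ |
| $\Phi_S$, $R\le S\le kR$ | deterministic | $d\ge 2k+1$ | $\dfrac{R^2}{r}\Big(\Theta\Big(\dfrac{R\ln k}{Sk}\Big)\Big)^k$ |

Both classes of examples in [1] are convex supports, so they do not improve the worst-case rate. The subadditivity axiom itself allows superlinear convergence, even for small $S$, and the second row gives its limit. To our knowledge, neither class of subproblems has been analyzed in this way before.

Section 2 fixes the model and recalls two tools. Convex supports are treated in Section 3 and subadditive supports in Section 4.

## 2. Preliminaries

All norms are Euclidean, and $\partial$ is the subdifferential of convex analysis. Let $\mathcal P_d(R)$ be the class of problems $(P)$ with $d$ constraints such that $v$ is convex and lower semicontinuous, $v(0)$ is finite, and some $\lambda^*\in\partial v(0)$ has $\|\lambda^*\|\le R$.

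**Definition 2.** A *query* is a support $\phi$. Its *answer* is a global minimizer $u$ of $v_r-\phi$, together with $v(u)$. Ties are broken by taking the lexicographically smallest minimizer. A *$k$-step method* knows $d,R,r,\sigma$, makes at most $k$ adaptive queries, and outputs a vector $\hat\lambda\in\mathbb R^d$. It has no other access to the problem.

The set of minimizers will be nonempty and compact whenever we use it. In our lower bounds the minimizer $x$ of $L(\cdot,\phi)$ is a known function of $u$, so revealing it adds nothing.

The first tool is a classical separation property (cf. [13]).

**Lemma 1.** *For each subadditive support $\phi$ there is $\lambda$ with $\langle\lambda,\cdot\rangle\le\phi$, and hence $G(\lambda)\le G(\phi)$. If $\phi\in\Phi_S$, then also $\phi\le\langle\lambda,\cdot\rangle+2S\|\cdot\|$.*

**Proof.** The sequence $2^{-j}\phi(2^ju)$ is nonincreasing and bounded below by $-\phi(-u)$. Its limit $\phi_\infty\le\phi$ is subadditive and satisfies $\phi_\infty(2u)=2\phi_\infty(u)$. It is continuous, because $\phi_\infty(u+w)-\phi_\infty(u)\le\phi(w)$. Being midpoint convex, it is convex, and any $\lambda\in\partial\phi_\infty(0)$ will do. The last claim follows from $\phi(u)\le2S\|u\|-\phi(-u)$. □

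Consequently, our lower bounds also hold for methods that output a subadditive support instead of a vector.

A *plank* with normal $w\ne0$ is a set $\{\mu\mid t_1\le\langle\mu,w\rangle\le t_2\}$, and its width is $(t_2-t_1)/\|w\|$. Bang's theorem [14] states that if finitely many planks cover a convex body, then their total width is at least the minimal width of the body.

**Lemma 2.** *Let $e_1,\dots,e_p$ be orthonormal with span $Y$, and let $\beta_i\ge0$ satisfy $\sum_i\beta_i^2\le R^2/4$. Then*

$$Q:=\{\mu\in Y\mid \|\mu\|\le R,\ \langle\mu,e_i\rangle\ge\beta_i,\ i=1,\dots,p\}\tag{1}$$

*is not covered by finitely many planks with normals in $Y$ and total width less than $R/2$.*

**Proof.** If $p=0$, then $Q=\{0\}$ and there are no such planks. Otherwise $Q$ is a convex body in $Y$. Split a unit vector $\nu\in Y$ into its positive and negative parts $\nu_\pm$ in the basis $(e_i)$. The points $\sum_i\beta_ie_i+\frac R2\nu_\pm/\|\nu_\pm\|$, with $0/0:=0$, lie in $Q$. So the width of $Q$ in direction $\nu$ is at least $\frac R2(\|\nu_+\|+\|\nu_-\|)\ge R/2$. Now apply Bang's theorem in $Y$. □

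## 3. Multiplier Methods Based on Convex Supports

We start from the known rate for linear supports.

**Proposition 1.** *Let $\sigma=\frac12\|\cdot\|^2$. Some deterministic $k$-step method with linear queries attains $G(\hat\lambda)\le 2R^2/(r(k+1)^2)$ on $\mathcal P_d(R)$.*

**Proof.** Up to a constant, $G$ is the conjugate of the $r$-strongly convex function $v_r$. Thus $\nabla G$ is $1/r$-Lipschitz, and $\nabla G(\lambda)$ is the answer to the query $\langle\lambda,\cdot\rangle$. Since $G(\lambda^*)=0$, the claim is the bound for the accelerated gradient method started at $0$ ([7], Theorem 4.4). □

In the rest of this section, $\sigma$ is any finite convex function with $\sigma(0)=0$ that is positive elsewhere. Put $\bar\sigma(t):=\max_{\|u\|\le t}\sigma(u)$. Fix $a>0$ and $n\le d$, and let $\eta:=2r\bar\sigma(3a)$. For signs $s_i\in\{\pm1\}$ and integers $\xi_i\in\{0,\dots,n-1\}$, define

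$$w_i:=as_ie_i,\qquad c_i:=-\frac{aR}{\sqrt n}+2\eta\xi_i\quad(i=1,\dots,n),\qquad w_0:=0,\quad c_0:=0,$$

where the $e_i$ are coordinate vectors of $\mathbb R^d$. Consider the linear program

$$\min_{x\in\Omega}\ \sum_{i=1}^nc_ix_i\quad\text{s.t.}\quad-\sum_{i=1}^nx_iw_i=0,\qquad \Omega:=\Big\{x\in\mathbb R^n_+\ \Big|\ \sum_ix_i\le1\Big\}.\tag{2}$$

Its perturbation function is affine on the simplex $\operatorname{conv}\{w_0,\dots,w_n\}$, with $v(w_i)=c_i$, and is $+\infty$ elsewhere. The vector $\lambda^*=-Rn^{-1/2}\sum_is_ie_i$ shows that (2) belongs to $\mathcal P_d(R)$.

**Lemma 3.** *Let $\phi$ be a convex support and put $Z_j:=c_j-\phi(w_j)$ for $j=0,\dots,n$. If $u=\sum_{j=1}^nx_jw_j$ minimizes $v_r-\phi$ and $x_i>0$, then*

$$Z_i\le\min_jZ_j+\eta.\tag{3}$$

**Proof.** Take an affine function $\alpha\le\phi$ with $\alpha(u)=\phi(u)$, and put $A:=v-\alpha$. Then $A$ is affine on the simplex, and $u$ minimizes $A+r\sigma$. For small $t>0$, the point $(1-t)u+t(2u-w_i)$ lies in the simplex. By the convexity of $\sigma$,

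$$0\le A(u)-A(w_i)+r\sigma(2u-w_i)-r\sigma(u).$$

Since $\|2u-w_i\|\le3a$, we get $Z_i\le A(w_i)\le A(u)+\eta/2$. Moreover, for every $j$,

$$A(u)\le v_r(u)-\phi(u)\le Z_j+r\sigma(w_j)\le Z_j+\eta/2.\qquad\square$$

The dual of (2) is a maximum of shifted coordinate functions, as in Nemirovski's construction (see [6,10]). We choose the shifts at random and argue as in the isolation lemma of [15].

**Theorem 1.** *Let $n=8k\le d$ and $a>0$. For every randomized $k$-step method with convex queries, some problem (2) satisfies*

$$\mathbb E\,G(\hat\lambda)\ge\frac14\Big(\frac{aR}{\sqrt n}-4nr\bar\sigma(3a)\Big).$$

**Proof.** Draw all $s_i$ and $\xi_i$ independently and uniformly. By averaging, it suffices to bound the mean gap of a deterministic method. Call an index $i\ge1$ *exposed* by a query if (3) holds.

Let the *$i$-th auxiliary run* be the run of the method on (2) with $\Omega$ replaced by its face $x_i=0$. This run does not depend on $(s_i,\xi_i)$. By Lemma 3, a query that does not expose $i$ has the same minimizers in both problems. So the two runs make the same queries up to and including the first one that exposes $i$. If $i$ is never exposed, they have the same output.

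Fix a step $t$. At most one index satisfies $Z_i<\min_{j\ne i}Z_j$ at this step. Any other index $i$ first exposed at step $t$ satisfies

$$\min_{j\ne i}Z_j\le Z_i\le\min_{j\ne i}Z_j+\eta$$

for the $t$-th query of the $i$-th auxiliary run. Given all data except $\xi_i$, this holds for at most one value of $\xi_i$, hence with probability at most $1/n$. Each step therefore exposes at most two new indices on average. It follows that some fixed index $i$ is exposed during the run with probability at most $2k/n=1/4$.

The output of the $i$-th auxiliary run has a nonnegative inner product with $w_i$ with probability at least $1/2$. Thus the actual output satisfies $\langle\hat\lambda,w_i\rangle\ge0$ with probability at least $1/4$. In that event,

$$G(\hat\lambda)\ge-c_i-r\sigma(w_i)\ge\frac{aR}{\sqrt n}-2n\eta .$$

Since $G\ge0$, the claim follows. □

**Corollary 1.** *Let $\sigma=\frac12\|\cdot\|^2$ and $d\ge8k$. Every randomized $k$-step method with convex queries has $\mathbb E\,G(\hat\lambda)\ge R^2/(18432\,rk^2)$ on some linear program in $\mathcal P_d(R)$.*

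**Proof.** Take $a=R/(36rn^{3/2})$ in Theorem 1. □

Corollary 1 also covers subproblems $\min(v+\pi)$ with any adaptively chosen penalty $\pi$ whose gradient is $r$-Lipschitz, because $\frac r2\|\cdot\|^2-\pi$ is then convex.

## 4. Optimal Rate for Subadditive Supports

Throughout this section, $\sigma=\frac12\|\cdot\|^2$. By Lemma 1, $v_r-\phi$ is coercive for every $\phi\in\Phi_S$.

We first give a method. It places a smoothed sharp penalty inside a bounded subadditive function. Its restarts are counted by the squared-distance argument used for ball-proximal steps in [16]. For $\delta>0$, define the convex $C^1$ function

$$p_\delta(t):=\begin{cases}3\delta/2,&0\le t\le\delta,\\ 3\delta/2+(t-\delta)^2/(2\delta),&\delta\le t\le2\delta,\\ t,&t\ge2\delta.\end{cases}$$

Note that $p_\delta(t)\ge t$ and $0\le p_\delta'\le1$.

**Algorithm 1.** Fix $0<\tau\le S/6$. Let $u$ be the answer to $\phi=0$, and set $\lambda=\zeta=0$ and $\rho=0$. If $u=0$, output $0$. Otherwise repeat the following steps $k-1$ times and output $\lambda$.

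1. Put $a:=\|u\|$, $\delta:=3\tau a/S$, $H:=S\delta$, and
$$D(w):=(\rho+\tau)p_\delta(\|w\|)-\frac\rho a\langle u,w\rangle,\qquad \psi(w):=\min\big\{S\|w\|,\ \max\{H-D(w),H/2\}\big\}.$$
2. Let $u^+$ be the answer to $\phi:=\langle\lambda,\cdot\rangle+\psi$. Put $\rho^+:=(\rho+\tau)p'_\delta(\|u^+\|)$ and $\lambda^+:=\zeta-\rho^+u^+/\|u^+\|$.
3. Replace $(u,\rho,\lambda)$ by $(u^+,\rho^+,\lambda^+)$. If now $\rho\ge S/4$, *restart* by setting $\zeta:=\lambda$ and $\rho:=0$.

**Lemma 4.** *Suppose that an iteration starts with $0\le\rho<S/4$ and*

$$u\ne0,\qquad\lambda=\zeta-\rho u/\|u\|\in\partial v_r(u).\tag{4}$$

*Then $\phi\in\Phi_S$, the triple $(u^+,\rho^+,\lambda^+)$ satisfies (4), $\|u^+\|\le\|u\|$ and $\rho^+\ge\rho$. Moreover,*

$$\rho^+=\rho+\tau\qquad\text{or}\qquad\|u^+\|\le(6\tau/S)\|u\|.\tag{5}$$

**Proof.** We have $2\delta\le a$. The function $D$ is nonnegative, convex and $C^1$, with $D(u)=\tau a=H/3$. Its Lipschitz constant is at most $2\rho+\tau\le S$. Hence $\psi$ is $S$-Lipschitz, $\psi(0)=0$, and $\psi\le H$.

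If $\psi(w)=S\|w\|$ or $\psi(w')=S\|w'\|$, the Lipschitz bound gives $\psi(w+w')\le\psi(w)+\psi(w')$. Otherwise $\psi(w)+\psi(w')\ge H\ge\psi(w+w')$. Thus $\phi\in\Phi_S$.

Put $W(w):=v_r(w)-v_r(u)-\langle\lambda,w-u\rangle\ge0$, and let $\bar u$ be the unique minimizer of the strongly convex function $W+D$. Write $u=a\nu$ and $\bar u=\bar a\bar\nu$, where $\bar a=\|\bar u\|$ and $\nu,\bar\nu$ are unit vectors. With $\bar\rho:=(\rho+\tau)p'_\delta(\bar a)$, the optimality condition reads $\zeta-\bar\rho\bar\nu\in\partial v_r(\bar u)$. Strong monotonicity yields

$$r\|\bar u-u\|^2\le\langle\rho\nu-\bar\rho\bar\nu,\ \bar a\bar\nu-a\nu\rangle\le(\bar\rho-\rho)(a-\bar a).\tag{6}$$

If $\bar a>a$, then $\bar\rho=\rho+\tau$. If $\bar a\le\delta$, then $\bar\rho=0$. Both cases contradict (6), so $\delta<\bar a\le a$. If $\bar a\ge2\delta$, then $\bar\rho=\rho+\tau$. Otherwise $\bar a<2\delta=(6\tau/S)a$, and (6) gives $\bar\rho\ge\rho$.

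It remains to show that $u^+=\bar u$. Let $\omega:=W(\bar u)+D(\bar u)\le D(u)=H/3$. Since $D(\bar u)\le H/3$ and $S\bar a>H$, we have $\psi(\bar u)=H-D(\bar u)$. Hence $W(\bar u)-\psi(\bar u)=\omega-H$. For $w\ne\bar u$,

$$W(w)-\psi(w)\ge\min\{W(w)+D(w)-H,\ -H/2\}>\omega-H .$$

As $W-\psi$ and $v_r-\phi$ differ by a constant, $u^+=\bar u$. □

**Theorem 2.** *Let $T:=R+4R^2/S$. For every $d$ and every problem in $\mathcal P_d(R)$, Algorithm 1 uses only queries in $\Phi_S$, and*

$$G(\hat\lambda)\le\frac{R^2}{r}\Big(\frac{6\tau}{S}\Big)^{k-1-T/\tau}.$$

**Proof.** If the first answer is $0$, then $G(0)=0$. Otherwise (4) holds initially, and it is preserved by Lemma 4 and by restarts.

Since $\lambda^*\in\partial v_r(0)$, strong monotonicity gives $\langle\lambda-\lambda^*,u\rangle\ge r\|u\|^2$. In particular, the first answer has norm at most $R/r$. Together with (4), the same inequality gives

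$$\|\zeta-\lambda^*\|^2\ge\|\lambda-\lambda^*\|^2+\rho^2.\tag{7}$$

Let $\rho_1,\rho_2,\dots\ge S/4$ be the values that trigger restarts. Summing (7) over the restarts and the final state, we obtain

$$\sum_j\rho_j^2+\rho^2+\|\hat\lambda-\lambda^*\|^2\le R^2 .$$

So the increments $\rho^+-\rho$ add up to $\sum_j\rho_j+\rho\le T$. The first alternative in (5) therefore occurs at most $T/\tau$ times, and the last answer satisfies $\|u\|\le(R/r)(6\tau/S)^{k-1-T/\tau}$. Finally,

$$G(\hat\lambda)=v_r(0)-v_r(u)+\langle\hat\lambda,u\rangle\le\langle\hat\lambda-\lambda^*,u\rangle\le R\|u\|.\qquad\square$$

We turn to the lower bound. The next lemma shows that a query with a large gap cannot be answered close to the origin.

**Lemma 5.** *Let $v$ be convex and $R$-Lipschitz on $\mathbb R^d$, and let $u$ be the answer to $\phi\in\Phi_S$. If $G(\phi)\ge\gamma$, where $0<\gamma\le R^2/(2r)$, then $\|u\|\ge\gamma/(3(R+S))$.*

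**Proof.** With $\lambda$ from Lemma 1, we have $G(\phi)\le(R+\|\lambda\|+2S)\|u\|$. This settles the case $\|\lambda\|\le2R$. Otherwise write $\|\lambda\|=2tR$ with $t>1$. Then $R+\|\lambda\|+2S\le3t(R+S)$, while

$$G(\phi)\ge G(\lambda)\ge\frac{(\|\lambda\|-R)^2}{2r}\ge t\gamma.\qquad\square$$

**Theorem 3.** *Let $S>0$, $k\ge3$ and $d\ge2k+1$. For every deterministic $k$-step method with queries in $\Phi_S$, some problem in $\mathcal P_d(R)$ satisfies*

$$G(\hat\lambda)\ge\frac{R^2}{r}\Big(\frac{R\ln k}{3072\,(R+S)\,k}\Big)^k .$$

**Proof.** Every convex $R$-Lipschitz function $v$ on $\mathbb R^d$ is the perturbation function of a problem in $\mathcal P_d(R)$: take $\Omega=\mathbb R^d$, $f=v$ and $h(x)=-x$. We construct $v$ while the method runs. Put

$$\theta:=\frac{\ln k}{2k},\qquad\beta:=\frac{R}{2\sqrt{k+1}},\qquad a_0:=\frac{\theta R}{2r(k+1)},\qquad\kappa:=\frac1{48(R+S)} .$$

**(a) The state.** We maintain a function $v$, the past answers $u_i$, numbers $a\in(0,a_0]$ and $B\in(0,R/2]$, and orthonormal vectors $e_j$ with weights $\beta_j\in\{0,\beta\}$. Let $Y$ be the span of these vectors, $P_Y$ the orthogonal projection onto $Y$, and $Q$ the set (1). At most $2k+1$ vectors will be used, and at most $k+1$ of them will have weight $\beta$. So there is always room for a new vector, and Lemma 2 always applies. Define

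$$F(t):=\{\mu\in Q\mid t+\langle\mu,u_i\rangle\le v(u_i)\text{ for all past }i\}.$$

The following properties will be preserved.

- **(I1)** The function $v$ is convex and $R$-Lipschitz, and $v=v\circ P_Y$.
- **(I2)** All past answers are correct for $v$. They lie in $Y\setminus\{0\}$, and $\sum_i1/\|u_i\|\le1/a$.
- **(I3)** The set $Q\setminus F(v(0))$ is covered by finitely many planks with normals in $Y$ and total width at most $R/2-B$.

Initially $v=0$, $Y=\{0\}$, $a=a_0$ and $B=R/2$. We shall only increase $v$, and never at a past answer. Each set of minimizers then shrinks but keeps its lexicographically smallest point, so past answers remain correct.

**(b) Three operations.**

*Extending* adds a unit vector orthogonal to $Y$, with a weight. The old projection $P_Y$ maps the new $Q$ into the old $Q$. It also preserves inner products with the $u_i$ and with the normals of the planks. Hence (I1)–(I3) persist.

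*Filling* replaces $v$ by

$$\max\Big\{v,\ v(0)+\max_{\mu\in F(v(0))}\langle\mu,\cdot\rangle\Big\}.$$

The compact set $F(v(0))$ is nonempty by (I3) and Lemma 2. The values $v(0)$ and $v(u_i)$ do not change, so (I1)–(I3) persist. Afterwards,

$$v\ge v(0)+\langle\mu,\cdot\rangle,\qquad\forall\mu\in F(v(0)).\tag{8}$$

*Raising against a vector $\lambda$* is defined as follows. Put $b:=v(0)$, $M:=Ba/2$ and $\Delta:=\theta M$. First extend by a vector $e$ of weight $\beta$, with its sign chosen so that $\langle\lambda,e\rangle\le0$. For $t>0$, the set $F(b)\setminus F(b+t)$ is covered by the planks

$$\{\mu\mid v(u_i)-b-t\le\langle\mu,u_i\rangle\le v(u_i)-b\},$$

whose total width is at most $t/a$. Since $M/a<B$, Lemma 2 and (I3) provide a point $\bar\mu\in F(b+M)$. Replace $v$ by

$$v^+:=\max\Big\{v,\ \ (1-\theta)v+\theta\big(b+M+\langle\bar\mu,\cdot\rangle\big),\ \ b+\Delta+\max_{\mu\in F(b+\Delta)}\langle\mu,\cdot\rangle\Big\},$$

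and replace $B$ by $B-\Delta/a=(1-\theta/2)B$. Then $v^+(0)=b+\Delta$ and $v^+(u_i)=v(u_i)$. The new state satisfies (I1)–(I3) and (8).

We need two estimates for $v^+$. The middle term and (I1) give

$$v^+(w)\ge v(w)+\Delta-2R\theta\|w\|,\qquad\forall w.\tag{9}$$

Next, let $w_0:=-(M/\beta)e$. We have $v(w_0)=b$ because $e$ is orthogonal to the old $Y$, and $\langle\mu,w_0\rangle\le-M$ for all $\mu$ in the new $Q$. Hence $v^+(w_0)=b$. Also $\langle\lambda,w_0\rangle\ge0$, and $M\le Ra_0/4$ implies $\frac r2\|w_0\|^2\le\Delta/4$. Therefore

$$\min_w\{v_r^+(w)-\langle\lambda,w\rangle\}\le b+\Delta/4.\tag{10}$$

**(c) Answering a query $\phi$.** Let $\lambda$ be given by Lemma 1. Fill $v$, and put $b:=v(0)$ and $\Delta:=\theta Ba/2$. Note that $\Delta\le R^2/(2r)$. In the two cases below, $B$ and $a$ denote the values at this moment.

*Case 1.* $G(\phi)\ge\Delta/4$. Give the answer $u$ that is correct for $v$. By Lemma 5, $\|u\|\ge2a^+$, where $a^+:=\kappa\theta Ba$.

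*Case 2.* $G(\phi)<\Delta/4$. Raise against $\lambda$, and give the answer $u$ that is correct for $v^+$. Using (10), the inequality $\phi\ge\langle\lambda,\cdot\rangle$, and (9), we get

$$b+\frac\Delta4\ge v_r^+(u)-\phi(u)\ge b-\frac\Delta4+\Delta-2R\theta\|u\| .$$

Thus $\|u\|\ge Ba/(8R)\ge2a^+$, where $a^+:=\kappa Ba$.

In both cases, record $u$ and replace $a$ by $a^+$. Since $a^+\le a/2$, we have $1/a+1/\|u\|\le1/a^+$. If $u\notin Y$, extend by the unit vector in the direction $P_Yu-u$, with weight $0$. Then (I1) and (I2) hold.

To check (I3), let $\mu$ lie in the new $Q$ and in none of the planks. Let $P_Y$ and $F$ refer to the state just before $u$ was recorded. Then $P_Y\mu\in F(v(0))$. By the choice of the new vector and by (8),

$$v(0)+\langle\mu,u\rangle\le v(0)+\langle P_Y\mu,u\rangle\le v(u).$$

So $\mu$ satisfies the new inequality as well as the old ones, and no further plank is needed.

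**(d) The output.** We may assume that exactly $k$ queries are made. Suppose that Case 2 occurs $j$ times. Throughout the run,

$$B\ge\frac R2\Big(1-\frac\theta2\Big)^j\ge\frac R2\exp(-\theta j)\ge\frac{R}{2\sqrt k}.$$

Since $\exp(-\theta k)=k^{-1/2}\ge\theta$, the final value of $a$ satisfies

$$a\ge a_0\Big(\frac{\kappa R}2\Big)^k\exp(-\theta jk)\,\theta^{k-j}\ge a_0\Big(\frac{\kappa R\theta}{2}\Big)^k .$$

Now raise against the output $\hat\lambda$. The resulting function is consistent with all answers, and its value at the origin is $b+\Delta$. By (10),

$$G(\hat\lambda)\ge\frac34\Delta=\frac38\theta Ba\ge\frac{R^2}{r}\cdot\frac{3\ln^2k}{128\,k^{5/2}(k+1)}\Big(\frac{R\ln k}{192(R+S)k}\Big)^k .$$

For $k\ge3$, the middle factor is at least $1/(43k^4)\ge16^{-k}$. □

Let $\mathcal E_{k,d}$ be the infimum, over deterministic $k$-step methods with queries in $\Phi_S$, of the worst-case gap on $\mathcal P_d(R)$.

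**Corollary 2.** *The following statements hold.*

(i) *If $k\ge3$, $d\ge2k+1$ and $R\le S\le kR$, then*

$$\frac{R^2}{r}\Big(\frac{R\ln k}{6144\,Sk}\Big)^k\le\mathcal E_{k,d}\le\frac{R^2}{r}\Big(\frac{603\,R\ln k}{Sk}\Big)^k .$$

(ii) *For any fixed $R,r,S>0$, uniformly in $d\ge2k+1$,*

$$\ln(1/\mathcal E_{k,d})=k\ln k-k\ln\ln k+O(k).$$

*Hence the least number of subproblems that guarantees a gap of at most $\varepsilon$ for every $d$ is $(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ as $\varepsilon\to0$.*

**Proof.** The lower bounds on $\mathcal E_{k,d}$ come from Theorem 3. For the upper bounds, take $\tau=T\ln k/k$ and put $q:=6\tau/S$. If $k^{-2}\le q\le1$, Theorem 2 gives

$$\frac{r}{R^2}\,\mathcal E_{k,d}\le q^{k-1-k/\ln k}\le k^2e^{2k}q^k\le(e^3q)^k .$$

If $q>1$, the same final bound holds because $G(0)\le R^2/(2r)$. In (i) we have $R\le T\le5R$, so $k^{-2}\le q\le30R\ln k/(Sk)$. In (ii), $q$ is a fixed multiple of $\ln k/k$. □

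**Remark 1.** Both conditions defining $\Phi_S$ are needed in Theorem 3. Without a bound on $S$, two queries give any accuracy: take $\tau=10R$ and let $S\to\infty$ in Theorem 2. Without subadditivity, one query gives any accuracy when $S>R$. Indeed, let $u$ answer the $S$-Lipschitz support $\phi=S(p_\delta(0)-p_\delta(\|\cdot\|))$, and put $\lambda:=\nabla\phi(u)\in\partial v_r(u)$. Inequality (7), with $\zeta=0$ and $\rho=Sp_\delta'(\|u\|)$, forces $\|u\|<2\delta$ and $G(\lambda)\le2R\delta$. This is the familiar exactness of the sharp penalty [2].

**Remark 2.** Theorems 1 and 3 apply to every parametrized family from [1] whose members are convex or lie in $\Phi_S$, respectively. Algorithm 1 uses a larger parameter space than [1]: its supports depend on $(\lambda,u,\rho)$, and they do not split into a function of $y$ plus a function of $z$ when both blocks are present. Its subproblems also become ill-conditioned as $\delta\to0$. Theorem 2 counts subproblems and makes no claim about arithmetic cost.

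## 5. Conclusions

We determined what the nonlinear supports of [1] can contribute to computing multipliers of convex programs with many constraints, under a fixed quadratic penalty and with exactly solved subproblems. Convex supports leave the rate $k^{-2}$ unchanged. Subadditive supports of bounded nonlinearity improve it to $(\Theta(\ln k/k))^k$, and no deterministic method does better. Two questions remain open: whether randomization improves the second rate, and what the optimal rate is when the number of constraints stays fixed.
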